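\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[scale={0.74,0.76}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{The Gain of Soft over Hard Clusters in\\ Localized Multiple Kernel Learning---Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization bound of convex localized multiple kernel learning decreases as the cluster memberships become softer. We ask how much softness gains when the predictor is held fixed: by what factor must the complexity term of the bound grow if a soft model is rewritten as an average of hard-cluster models? For $M$ kernels under an $\ell_p$ constraint, the worst-case factor has order $M^{(p-1)/p^2}(\ln M)^{1/p}$. It is thus logarithmic for $p=1$, polynomial for every finite $p>1$, and largest for $p=2$. For $l$ clusters it is at most $\frac1\pi\ln(l\ln l)+O(1)$, which is sharp up to the additive constant. If the hard clusterings must be chosen from the memberships alone, its order is $\min\{\ln l,M^{1/p}\}$.

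\medskip
\textbf{Keywords}: Multiple kernel learning, Soft clustering, Randomized rounding, Summing operators
\end{abstract}

\section{Introduction}

A kernel method is only as good as its kernel. Multiple kernel learning (MKL) lets the data choose a combination of $M$ base kernels \cite{lanckriet}, with an $\ell_p$ constraint governing how sparse the combination is \cite{kloft}. Localized MKL allows the combination to change across the input space \cite{gonen}.

Lei, Binder, Dogan and Kloft \cite{lei} made localized MKL convex. Their method, CLMKL, first computes soft memberships $c_1(x),\dots,c_l(x)$ in $l$ clusters and then trains one MKL model per cluster, jointly. Their generalization bound contains the term $\sum_jc_j(x)^2$, which equals $1$ for hard memberships and $1/l$ for uniform ones. They conclude that softness is an important means of controlling complexity.

However, softening the memberships also changes which functions the model can express. With uniform memberships, the factor $1/l$ merely rescales a global MKL model. To learn what softness is worth, one should compare soft and hard representations of the \emph{same} function. For instance, take a constant kernel and two overlapping clusters on a line. A soft model is then a ramp, and a hard model is a step. No step equals the ramp, but the ramp is an average of steps with a random threshold. Every soft model is an average of hard ones in this sense, and the question is how much complexity the average needs.

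This paper determines the worst-case ratio of the two complexities, which we call the \emph{gain}. The obvious bound is $l$. We show that the truth is $\frac1\pi\ln(l\ln l)+O(1)$. Our main result concerns the number of kernels: when the number of clusters is unrestricted, the gain has order
\[
M^{(p-1)/p^2}(\ln M)^{1/p}.
\]
With one kernel the gain is at most $\pi$. An unbounded gain therefore comes only from the interaction of soft memberships with kernel selection, and it is not monotone in the sparsity of that selection.

\subsection{Related Work}

Gated MKL was introduced in \cite{gonen}, and \cite{moeller} gives a common framework for its variants. The method of \cite{leihard} uses hard clusters in a multi-task formulation, and \cite{lei} compares it with CLMKL experimentally. Our hard models are simply CLMKL models with $\{0,1\}$-valued memberships. Kearns, Mansour and Ng \cite{kearns} compare hard and soft assignments in unsupervised learning. Hu and Ahn \cite{hu} separate the rates of soft and hard segmentation through the approximation error of a single partition, an error that averaging removes. Rastegar \cite{rastegar} studies the low-temperature limit of softmax routing. We know of no earlier result on the gain.

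The closest mathematical work is in Banach space theory. The dual of our question compares the $2$-summing and $(2,1)$-summing norms of an operator on $\ell_\infty^n$. Their squared ratio has worst-case order $\ln n$; see Jameson \cite{jameson} and also \cite{pisier,mst}. The logarithmic order in $l$ is therefore to be expected, and our contribution there is the sharp form. The $2$-summing norm is determined, up to a constant, by as many vectors as the rank of the operator \cite{tomczak}. But $M$ bounds neither $n$ nor the rank, so these results give no bound in terms of $M$. Corollary~\ref{cor:summing} states our main theorem in this language.

We use two known ways of drawing partitions. Hyperplane rounding with the constant $\pi/2$ comes from the literature on Grothendieck's inequality \cite{rietz,alon}; see \cite{khot} for its extension to kernel clustering. Exponential clocks are used to round points of a simplex in \cite{buchbinder}, in a scheme equivalent to that of \cite{kleinberg}. We run the clocks on the squared memberships and let them determine the weights of the cells as well.

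\section{Soft Models and Hard Ensembles}

\subsection{Problem setting and notation}

Write $\N_d=\{1,\dots,d\}$. Fix $1\le p<\infty$ and put $q=2p/(p+1)$ and $p^*=p/(p-1)\in(1,\infty]$. The letter $C$ denotes absolute constants and $C_p$ denotes constants depending only on $p$. The relation $\asymp_p$ means equality up to factors depending only on $p$.

Let $\phi=(\phi_1,\dots,\phi_M)$ be bounded feature maps from an input space $\X$ into Hilbert spaces. All maps are assumed measurable. For $w=(w^{(1)},\dots,w^{(M)})$, let $\|w\|_{2,r}=(\sum_m\|w^{(m)}\|_2^r)^{1/r}$. A \emph{soft model} is a function
\begin{equation}\label{eq:model}
f(x)=\sum_{j\in\N_l}c_j(x)\langle w_j,\phi(x)\rangle,\qquad c_j\ge0,\quad\sum_{j\in\N_l}c_j=1 .
\end{equation}
As in the hypothesis class of \cite{lei}, there is no bias term. Suppose that $c$ is fixed and $\|\phi_m(x)\|_2^2\le B$. By \cite[Theorem 8]{lei}, the models with $\sum_j\|w_j\|_{2,q}^2\le D$ have empirical Rademacher complexity at most
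\begin{equation}\label{eq:rad}
\frac{\sqrt{DB}}{n}\inf_{2\le t\le 2p^*}\Big(tM^{2/t}\sum_{i\in\N_n}\|c(x_i)\|_2^2\Big)^{1/2}.
\end{equation}
In the worst case over samples, $c$ and $w$ enter this bound only through the \emph{cost}
\[
\kappa(c)\sum_{j\in\N_l}\|w_j\|_{2,q}^2,\qquad\text{where }\kappa(c)=\sup_x\|c(x)\|_2^2\in[1/l,1].
\]
The sample size at which the worst-case bound reaches a given accuracy is proportional to the cost.

\subsection{The gain of soft clustering}

A \emph{hard model} is a function $F(x)=\sum_{A\in\Pi}\one_A(x)\langle w_A,\phi(x)\rangle$, where $\Pi$ is a finite partition of $\X$ into any number of cells. Its cost is $\sum_A\|w_A\|_{2,q}^2$. An \emph{ensemble} is a random hard model $F$. It \emph{represents} $f$ if $\E F(x)=f(x)$ for all $x$, and its cost is the expected cost of $F$.

The two notions of cost agree. Suppose that an ensemble takes finitely many values $F_t$ with probabilities $\lambda_t$, and let $Z=\sum_t\sqrt{\lambda_t}$. Give each cell $A$ of $F_t$ the membership $\sqrt{\lambda_t}\one_A/Z$ and the weight $Z\sqrt{\lambda_t}w_A$. This is a model of the form \eqref{eq:model} with the same predictions and the same cost. We study the converse.

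\begin{problem}[\textsc{Gain of Soft Clustering}]
Determine the \emph{gain} $G_p(l,M)$, the infimum of all $G$ with the following property: every soft model with at most $l$ clusters and at most $M$ kernels is represented by an ensemble of at most $G$ times its cost.

Determine also the \emph{oblivious gain} $G_p^\circ(l,M)$. It is defined in the same way, except that the law of $\Pi$ may depend only on $c$, $p$ and $M$, and not on $\phi$ or $w$.
\end{problem}

The first quantity compares expressive power. The second fits the two-stage procedure of \cite{lei}, in which the clusters are fixed before training. Both are nondecreasing in $l$ and $M$, and a one-point input space shows that $1\le G_p\le G_p^\circ$. Assigning $x$ to cluster $j$ with probability $c_j(x)$ and keeping the weights gives $G_p^\circ\le l$.

\section{Rounding Algorithms}\label{sec:rounding}

Dividing the memberships by $\sqrt{\kappa(c)}$ and multiplying the weights by it brings a soft model to the form
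\begin{equation}\label{eq:u}
f(x)=\sum_{j\in\N_l}u_j(x)\langle w_j,\phi(x)\rangle,\qquad u_j\ge0,\quad\|u(x)\|_2\le1 .
\end{equation}
Put $W_r=\sum_j\|w_j\|_{2,r}^2$, so that the cost is $W_q$. The results of this section hold for every function of the form \eqref{eq:u} with $l\ge2$. They are proved in Supplemental Material \ref{app:rounding}.

We use two operations on ensembles.

\paragraph{Thinning} Draw $\zeta$ uniformly from $(0,1)$. Put the points with $\|u(x)\|_2<\zeta$ in a cell of weight zero, and independently round $u/\|u\|_2$ on the other points. This reduces every rounding problem, at no cost, to the case $\|u(x)\|_2=1$.

\paragraph{Addition} Suppose that $F_1,F_2$ represent $f_1,f_2$ at costs at most $a_1^2,a_2^2$. Choose $i$ with probability $\lambda_i=a_i/(a_1+a_2)$ and output $F_i/\lambda_i$. This represents $f_1+f_2$ at cost at most $(a_1+a_2)^2$.

\medskip
The first scheme cuts the membership vectors with a random hyperplane.

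\begin{proposition}[\textsc{Hyperplane Rounding}]\label{prop:hyper}
An ensemble whose partition depends only on $u$ represents $f$ at cost at most $\pi M^{1/p}W_2$.
\end{proposition}

The factor $M^{1/p}$ arises because this scheme adds up weight vectors that may use different kernels. The next scheme only rescales them.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\small
\textbf{Algorithm 1:} Clock rounding, for $\|u(x)\|_2=1$.
\begin{enumerate}\setlength\itemsep{0pt}
\item Draw independent standard exponential variables $E_1,\dots,E_l$.
\item Assign each $x$ to the cell $J(x)=\arg\min_jE_j/u_j(x)^2$.
\item Give cell $j$ the weight $w_j/\sqrt{\pi E_j}$ if $E_j\ge1/(l\ln l)$, and the weight $0$ otherwise.
\end{enumerate}}}
\end{center}

Without the truncation in Step 3, the algorithm is unbiased but has infinite cost. The truncation causes a small bias, which a second ensemble removes.

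\begin{proposition}[\textsc{Clock Rounding}]\label{prop:clock}
An ensemble whose partition depends only on $u$ represents $f$ at cost at most $\gamma(l)W_q$, where
\[
\gamma(l)=\frac1\pi\Big(\sqrt{\ln(1+l\ln l)}+\frac{2}{\sqrt{\ln l}}\Big)^2=\frac1\pi\ln(l\ln l)+O(1).
\]
\end{proposition}

If the partition may depend on the weights, we can merge the clusters that use the same kernel before running the clocks. We do this for the largest blocks of each $w_j$ and apply hyperplane rounding to the other blocks.

\begin{proposition}[\textsc{Split Rounding}]\label{prop:split}
Some ensemble represents $f$ at cost at most $CM^{(p-1)/p^2}(\ln(eM))^{1/p}W_q$.
\end{proposition}

The bound \eqref{eq:rad} contains the sample average of $\|c(x)\|_2^2$, whereas our cost contains the supremum. To keep the average, apply the propositions to $u=c/\|c\|_2$ and the original weights. This gives $f(x)=\|c(x)\|_2\,\E F(x)$. The positive factor $\|c(x)\|_2$ changes no predicted label, and absorbing it into the features produces exactly the sum in \eqref{eq:rad}.

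\section{Sharp Bounds on the Gain}

Each of the three schemes is optimal in its own regime. We begin with the main result, proved in Supplemental Material \ref{app:kernels}.

\begin{theorem}[\textsc{Dependence on the Number of Kernels}]\label{thm:kernels}
For $1\le p<\infty$ and $M\ge2$,
\[
\sup_lG_p(l,M)\asymp_pM^{(p-1)/p^2}(\ln M)^{1/p}.
\]
\end{theorem}

The exponent of $M$ equals $1/(pp^*)$. It vanishes at $p=1$ and as $p\to\infty$, and it is largest at $p=2$, where the gain has order $M^{1/4}\sqrt{\ln M}$. The two ends are easy for different reasons. For $p=1$ each cluster can be reduced to one kernel, so there are only $M$ types of cluster. As $p\to\infty$ all clusters use the same kernel weights, so there is only one type. In between, a cluster can prefer any set of kernels of moderate size, and there are exponentially many such sets. Our lower bound associates clusters with the words of length $k$ over an alphabet, and kernels with the pairs of a position and a letter.

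The next two theorems are proved in Supplemental Material \ref{app:clusters} and \ref{app:oblivious}.

\begin{theorem}[\textsc{Dependence on the Number of Clusters}]\label{thm:clusters}
Let $l\ge3$. For all $p$ and $M$,
\[
G_p(l,M)\le G_p^\circ(l,M)\le\frac1\pi\ln(l\ln l)+C .
\]
If $M\ge l$, then
\[
G_1(l,M)\ge\frac1\pi\ln(l\ln l)-C\qquad\text{and}\qquad G_p(l,M)\ge\frac1\pi\ln l-C_p\ln\ln l\quad(1<p<\infty).
\]
\end{theorem}

\begin{theorem}[\textsc{Oblivious Gain}]\label{thm:oblivious}
For $1\le p<\infty$, $l\ge2$ and $M\ge1$,
\[
G_p^\circ(l,M)\asymp_p\min\{\ln l,\,M^{1/p}\}.
\]
\end{theorem}

Thus, with many kernels, knowing the trained weights is asymptotically of no help in choosing the hard clusters. With many clusters it helps greatly: for $p=1$ it lowers the order of the gain from $M$ to $\ln M$.

The upper bounds reproduce $f$ exactly, so they apply to every loss. The lower bounds do not depend on exact reproduction. Their proofs use only the integral of $f$ against a probability measure, so they hold whenever $\E F\ge f$. After multiplying the features by labels $y(x)\in\{\pm1\}$, they therefore apply to every ensemble whose margins $y(x)\E F(x)$ are at least those of the soft model.

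Finally, let $L$ be an operator from $\ell_\infty^n$ into a normed space. Its squared summing norms $\pi_2(L)^2$ and $\pi_{2,1}(L)^2$ are the suprema of $\sum_j\|Lu_j\|^2$ over finite families satisfying, coordinatewise, $\sum_ju_j^2\le1$ and $\sum_j|u_j|\le1$, respectively. The following consequence is proved in Supplemental Material \ref{app:summing}.

\begin{corollary}[\textsc{Summing Norms}]\label{cor:summing}
Let $1<p<\infty$ and $M\ge2$. The supremum of $\pi_2(L)^2/\pi_{2,1}(L)^2$ over all $n$ and all nonzero $L:\ell_\infty^n\to\ell_{2p^*}^M(\ell_2)$ is $\asymp_pM^{(p-1)/p^2}(\ln M)^{1/p}$.
\end{corollary}

\section{Conclusions}

We compared soft and hard clusters in CLMKL at equal predictions, measuring complexity by the term in the method's own generalization bound. Soft memberships improve on averages of hard clusterings by at most a logarithm of the number of clusters. In terms of the number of kernels, the improvement is at most logarithmic for sparse MKL but can be polynomial for non-sparse MKL.

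These are worst-case statements about representation cost, and they do not predict test error on a given dataset. In particular, by Theorem~\ref{thm:clusters}, a large gain requires a number of clusters exponential in that gain. Our results determine the joint dependence on $l$ and $M$ for the oblivious gain, and they give $G_1(l,M)\asymp\ln\min\{l,M\}$ for $l,M\ge2$. For $p>1$, the joint dependence of $G_p(l,M)$ remains open.

\section*{Supplemental Material}
\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Lemmata and Proofs}

We repeatedly use a standard property of independent standard exponential variables $E_j$. For a nonzero vector $b$, the minimum of the $E_j/b_j^2$ is exponential with rate $\|b\|_2^2$. It is independent of the minimizing index, which equals $j$ with probability $b_j^2/\|b\|_2^2$. In particular, for $\xi_j=E_j^{-1/2}$,
\begin{equation}\label{eq:stable}
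\max_j|b_j|\xi_j\ \text{ has the law of }\ \|b\|_2\,\xi_1,\qquad\text{and}\qquad\E\xi_1=\sqrt\pi .
\end{equation}
Note also that $2/q-1=1/p$ and $2-2/q=1/p^*$.

\subsection{Proofs of Propositions \ref{prop:hyper}--\ref{prop:split}}\label{app:rounding}

\begin{proof}[Proof of Proposition~\ref{prop:hyper}]
By thinning, assume $\|u(x)\|_2=1$. For a standard Gaussian vector $g$ and any vector $u$,
\begin{equation}\label{eq:gauss}
\sqrt{\pi/2}\,\|u\|_2\,\E[g\operatorname{sign}\langle g,u\rangle]=u .
\end{equation}
Split $\X$ by the sign of $\langle g,u(x)\rangle$ and give the two cells the weights $\pm\sqrt{\pi/2}\sum_jg_jw_j$. This represents $f$. Since $\|\cdot\|_{2,q}^2\le M^{1/p}\|\cdot\|_{2,2}^2$, the cost is $\pi\E\|\sum_jg_jw_j\|_{2,q}^2\le\pi M^{1/p}W_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clock}]
Assume again $\|u(x)\|_2=1$, and put $\Lambda=l\ln l$. The event $J(x)=j$ has probability $u_j(x)^2$. Given this event, $E_j/u_j(x)^2$ is standard exponential. Hence
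\[
\E\big[(\pi E_j)^{-1/2};\,J(x)=j\big]=u_j(x).
\]
So Algorithm 1 represents $f-\sum_jr_j\langle w_j,\phi\rangle$, where
\[
0\le r_j(x)=\E\big[(\pi E_j)^{-1/2};\,J(x)=j,\ E_j<1/\Lambda\big]\le\int_0^{1/\Lambda}\frac{dt}{\sqrt{\pi t}}=\frac2{\sqrt{\pi\Lambda}}=:\varepsilon .
\]
Its cost is at most
\[
\frac{W_q}\pi\int_{1/\Lambda}^\infty\frac{e^{-t}}t\,dt\le\frac{W_q}\pi\int_{1/\Lambda}^\infty\frac{dt}{t(1+t)}=\frac{W_q}\pi\ln(1+\Lambda).
\]
To represent the remainder, draw $j\in\N_l$ and $\zeta\in(0,\varepsilon)$ uniformly and independently. Give the cell $\{r_j>\zeta\}$ the weight $l\varepsilon w_j$ and its complement the weight $0$. This represents $\sum_jr_j\langle w_j,\phi\rangle$ at cost at most $l\varepsilon^2W_q=4W_q/(\pi\ln l)$. Now add the two ensembles. The mixing probabilities depend only on $l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
We first represent $f$ at cost at most $\pi\gamma(2M)W_1$. Discard the indices with $w_j=0$. For each other $j$, draw $m_j=m$ with probability $\|w_j^{(m)}\|_2/\|w_j\|_{2,1}$. Let $\tilde w_j$ consist of block $m_j$ of $w_j$ alone, rescaled to have norm $\|w_j\|_{2,1}$. Then $\E\tilde w_j=w_j$. With an independent standard Gaussian vector $g$, define
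\[
\tilde u_{m,\pm}=\Big(\sum_{j:m_j=m}u_j^2\Big)^{1/2}\one\Big\{\pm\sum_{j:m_j=m}g_ju_j>0\Big\},\qquad z_{m,\pm}=\pm\sqrt{\frac\pi2}\sum_{j:m_j=m}g_j\tilde w_j .
\]
The random function $\sum_{m,\pm}\tilde u_{m,\pm}\langle z_{m,\pm},\phi\rangle$ has the form \eqref{eq:u} with $2M$ terms. By \eqref{eq:gauss} its mean is $f$. Each $z_{m,\pm}$ lies in a single block, so $\E\sum_{m,\pm}\|z_{m,\pm}\|_{2,q}^2=\pi W_1$. Applying Proposition~\ref{prop:clock} conditionally proves the claim.

Now let $k_0=M^{1/p}/\ln(eM)$. Write $w_j=w_j'+w_j''$, where $w_j'$ consists of the $\lfloor k_0\rfloor$ blocks of largest norm. H\"older's inequality gives $\|w_j'\|_{2,1}^2\le k_0^{1/p^*}\|w_j\|_{2,q}^2$. Every block of $w_j''$ has norm at most $k_0^{-1/q}\|w_j\|_{2,q}$, so $\|w_j''\|_{2,2}^2\le k_0^{-1/p}\|w_j\|_{2,q}^2$. Use the claim for the $w_j'$ and Proposition~\ref{prop:hyper} for the $w_j''$. After addition, the cost is at most
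\[
C\big(k_0^{1/p^*}\ln(eM)+(M/k_0)^{1/p}\big)W_q=2CM^{(p-1)/p^2}(\ln(eM))^{1/p}W_q.\qedhere
\]
\end{proof}

Since $W_2\le W_q$, these propositions give all the upper bounds in Theorems \ref{thm:kernels}--\ref{thm:oblivious}. Since the gains are at least $1$, it suffices to prove the lower bounds for large $M$ in Theorem~\ref{thm:kernels} and for large $l$ in the other two theorems.

\subsection{A Lemma Used for All Lower Bounds}

Let $h$ be a bounded random vector in $\R^N$, and take its range as the input space $\X$. Let $\Omega_1,\dots,\Omega_M\subseteq\N_N$ be sets such that each index lies in exactly $k\ge1$ of them. Define the features $\phi_m(h)=(h_j)_{j\in\Omega_m}$. For $A\subseteq\X$, put
\[
v(A)=\E[\one_Ah]\in\R^N,\qquad Y_m(A)=\sum_{j\in\Omega_m}v_j(A)^2 .
\]
Then $\|\E[\one_A\phi]\|_{2,2p^*}^2=\|Y(A)\|_{p^*}$. From now on, $\E_\Pi$ denotes expectation over an ensemble.

\begin{lemma}\label{lem:witness}
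Suppose that $0<\|h\|_1\le a\|h\|_2$ on a nonempty set $\mathcal G\subseteq\X$, and let $f(h)=\|h\|_2\one_{\mathcal G}(h)$.
\begin{enumerate}
\item[(a)] The function $f$ is a soft model with $3N$ clusters and cost at most $2(N+a^2)k^{-1/p^*}$. Its memberships do not depend on the sets $\Omega_m$.
\item[(b)] If an ensemble of cost $\mathcal C$ represents $f$, then $(\E f)^2\le\mathcal C\;\E_\Pi\sum_{A\in\Pi}\|Y(A)\|_{p^*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $c_{j,\pm}=(\pm h_j)_+/(a\|h\|_2)$ on $\mathcal G$, and $c_{j,\pm}=0$ elsewhere. These $2N$ memberships have sum at most $1$. Divide the remaining mass equally among $N$ further clusters of weight zero. Then $\kappa(c)\le a^{-2}+N^{-1}$.

Let $w_{j,\pm}$ have the entry $\pm a/k$ at each of the $k$ copies of coordinate $j$, and zeros elsewhere. Then $\langle w_{j,\pm},\phi\rangle=\pm ah_j$, so the model equals $f$. Finally, $\|w_{j,\pm}\|_{2,q}^2=a^2k^{-1/p^*}$, which gives the cost.

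(b) We have $\E f=\E_\Pi\sum_A\langle w_A,\E[\one_A\phi]\rangle$. The norms $\|\cdot\|_{2,q}$ and $\|\cdot\|_{2,2p^*}$ are dual, so the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clusters}: The Number of Clusters}\label{app:clusters}

Let $N=\lfloor l/3\rfloor$ be large, let $\Lambda=N\ln N$, and let $1\le s\le\sqrt N$. With the variables $\xi_j$ of \eqref{eq:stable} and independent uniform signs $\epsilon_j$, define
\begin{equation}\label{eq:frechet}
h_j=\epsilon_j\xi_j\one\{s\le\xi_j^2\le\Lambda\},\qquad j\in\N_N .
\end{equation}
The variance $\sigma^2=\E h_j^2=\int_{1/\Lambda}^{1/s}e^{-t}t^{-1}dt$ lies between $\ln(\Lambda/s)-1$ and $\ln(\Lambda/s)$. In particular, $\frac12\ln N\le\sigma^2\le2\ln N$.

\begin{lemma}\label{lem:soft}
For the vector \eqref{eq:frechet} and $k=1$, the set $\mathcal G$ in Lemma~\ref{lem:witness} can be chosen so that the cost of $f$ is at most $2N(1+8/\sigma^2)$ and $(\E f)^2\ge N(\sigma^2-C)$.
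\end{lemma}

\begin{proof}
Let $X=\|h\|_2^2/(N\sigma^2)$ and $\mathcal G=\{X\ge1/2,\ \|h\|_1\le2N\}$. We may take $a^2=8N/\sigma^2$, which gives the cost.

We have $\E X=1$. Since $\E h_j^4\le\Lambda$, we also have $\operatorname{Var}X\le\Lambda/(N\sigma^4)\le4/\ln N$. As $\E|h_j|\le\sqrt\pi<1.8$, Chebyshev's inequality gives
\[
\Pb(\mathcal G^c)\le4\operatorname{Var}X+25\sigma^2/N\le C/\ln N .
\]
For $x\ge0$ we have $(3x-x^2)/2\le\sqrt x\le2+(x-1)^2$. Therefore
\[
\E[\sqrt X;\mathcal G]\ge1-\tfrac12\operatorname{Var}X-2\Pb(\mathcal G^c)-\operatorname{Var}X\ge1-C/\ln N .
\]
Square this inequality and multiply by $N\sigma^2$.
\end{proof}

\begin{lemma}\label{lem:hard}
For the vector \eqref{eq:frechet} and every finite partition $\Pi$,
\[
\sum_{A\in\Pi}\|v(A)\|_{2p^*}^2\le\big(\sqrt{\pi/2}+\eta_p\big)^2,
\]
where $\eta_1=0$ and $\eta_p=\sqrt{(p+1)s^{-1/(p+1)}}$ for $p>1$.
\end{lemma}

\begin{proof}
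Let $b_A\in\R^N$ satisfy $\sum_A\|b_A\|_q^2\le1$. Then $\sum_A\langle b_A,v(A)\rangle\le\E\max_A\langle b_A,h\rangle$. By duality, it suffices to bound this expectation by $\sqrt{\pi/2}+\eta_p$.

For a vector $b$, let $\rho(b)$ be the sum $\sum_jb_jh_j$ with its term of largest absolute value removed. Ties are broken by index. Put $\beta_j=\max_A(b_{A,j}\epsilon_j)_+$. Then
\begin{equation}\label{eq:maxsplit}
\max_A\langle b_A,h\rangle\le\max_j\beta_j\xi_j+\Big(\sum_A\rho(b_A)^2\Big)^{1/2}.
\end{equation}
Condition on the signs and use \eqref{eq:stable}. The first term has mean
\[
\sqrt\pi\,\E\|\beta\|_2\le\sqrt\pi\Big(\frac12\sum_A\|b_A\|_2^2\Big)^{1/2}\le\sqrt{\pi/2}.
\]

Suppose that $p=1$. The expected maximum is convex in each $b_A$. We may therefore replace each $b_A$ by a vertex of the $\ell_1$ ball of radius $\|b_A\|_1$. Then $\rho(b_A)=0$, and we are done.

Suppose that $p>1$, and put $\vartheta=1/(p+1)$, so that $q=2-2\vartheta$. The index removed in $\rho(b)$ does not depend on the signs. If $j$ is not removed, then $|b_jh_j|\le V_j:=\max_{i\ne j}|b_i|\xi_i$, and $V_j$ is independent of $h_j$. For $z\ge0$,
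\[
\E[h_j^2;\,h_j^2\le z]\le\ln_+(z/s)\le\frac{(z/s)^\vartheta}{e\vartheta}.
\]
By \eqref{eq:stable}, $\E V_j^{2\vartheta}\le\Gamma(1-\vartheta)\|b\|_2^{2\vartheta}\le\sqrt\pi\|b\|_2^{2\vartheta}$. Averaging over the signs first, we obtain
\[
\E\rho(b)^2\le\sum_{j:b_j\ne0}b_j^2\,\E\big[h_j^2;\,h_j^2\le V_j^2/b_j^2\big]\le\frac{s^{-\vartheta}}{\vartheta}\|b\|_2^{2\vartheta}\sum_j|b_j|^q\le\eta_p^2\|b\|_q^2 .
\]
So the second term of \eqref{eq:maxsplit} has mean at most $\eta_p$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:clusters}]
Use $N$ kernels with $\Omega_m=\{m\}$, so that $\|Y(A)\|_{p^*}=\|v(A)\|_{2p^*}^2$. Lemmata \ref{lem:witness}--\ref{lem:hard} give
\[
G_p(l,M)\ge\frac{\sigma^2-C}{2(1+8/\sigma^2)(\sqrt{\pi/2}+\eta_p)^2}\ge\frac{\ln(N\ln N)-\ln s-C'}{(\sqrt\pi+\sqrt2\,\eta_p)^2}
\]
with an absolute constant $C'$. For $p=1$, take $s=1$. For $p>1$, take $s=(\ln N)^{2(p+1)}$. This is at most $\sqrt N$ for large $N$, and it gives $\eta_p=\sqrt{p+1}/\ln N$.
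\end{proof}

\subsection{Proof of Theorem \ref{thm:oblivious}: The Oblivious Gain}\label{app:oblivious}

We use the von Bahr--Esseen inequality \cite{bahr}: if $X_j$ are independent and centered and $1\le r\le2$, then $\E|\sum_jX_j|^r\le2\sum_j\E|X_j|^r$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:oblivious}]
Take the vector \eqref{eq:frechet} with $s=1$ and the model of Lemma~\ref{lem:soft}. Put each index $j\in\N_N$ into one of the sets $\Omega_1,\dots,\Omega_M$, uniformly and independently. Write $\E_\Omega$ for expectation over this choice. Neither $f$ nor the memberships depend on it. Hence the law of an oblivious partition does not depend on it either.

Fix $A$ and let $r=\min\{p^*,2\}$. We have $\E_\Omega Y_m(A)=\|v(A)\|_2^2/M$ and $\E_\Omega|\one\{j\in\Omega_m\}-1/M|^r\le2/M$. The von Bahr--Esseen inequality gives
\[
\E_\Omega\|Y(A)-\E_\Omega Y(A)\|_r^r\le4\sum_j|v_j(A)|^{2r}.
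\]
Since $\|\cdot\|_{p^*}\le\|\cdot\|_r$, it follows that
\[
\E_\Omega\|Y(A)\|_{p^*}\le M^{-1/p}\|v(A)\|_2^2+4\|v(A)\|_{2r}^2 .
\]
The variables $h_j/\sigma$ are orthonormal, so Bessel's inequality gives $\|v(A)\|_2^2\le\sigma^2\Pb(A)$. Lemma~\ref{lem:hard}, with $\max\{p,2\}$ in place of $p$, gives $\sum_{A\in\Pi}\|v(A)\|_{2r}^2\le C_p$. Averaging Lemma~\ref{lem:witness}(b) over the sets $\Omega_m$ now yields
\[
N(\sigma^2-C)\le G_p^\circ(l,M)\cdot2N(1+8/\sigma^2)\big(M^{-1/p}\sigma^2+C_p\big).
\]
As $\sigma^2$ has order $\ln l$, this is the desired bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kernels}: The Number of Kernels}\label{app:kernels}

For $p=1$, the lower bound follows from Theorem~\ref{thm:clusters} with $l=M$. Let $1<p<\infty$.

\paragraph{The construction} Let $k\ge1$ and $d\ge12$ be integers, and put $R=2^d$. The coordinates of $h$ are indexed by the $N=R^k$ words $S\in\N_R^k$. The kernels are indexed by the $kR$ pairs $(i,s)\in\N_k\times\N_R$, with $\Omega_{i,s}=\{S:S_i=s\}$. Each word lies in exactly $k$ of these sets.

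Let $T=\lfloor kd/10\rfloor$, so that $T\ge kd/20$. We define a Markov chain of sets $(U_1^t,\dots,U_k^t)$ for $0\le t\le T$, starting from $U_i^0=\N_R$. In each step, draw a uniform position $I\in\N_k$ and an independent integer $J\ge1$ with $\Pb(J\ge j)=j^{-3}$. Replace $U_I$ by a uniformly random subset of size $\max\{1,2^{-J}|U_I|\}$, and keep the other sets. Note that $\E J<5/4$ and $\E J^2<5/2$. Let $\F_t$ be generated by the first $t$ steps, and put
\[
H_S^t=\prod_{i\in\N_k}\frac{R}{|U_i^t|}\one\{S_i\in U_i^t\}.
\]
Each $H_S^t$ is a martingale of mean one, and $\sum_SH_S^t=N$ identically.

Let $\Pb_S$ be the law with density $H_S^T$. Under $\Pb_S$, the pairs $(I,J)$ are still independent and have their original law. The new subset is uniform among those of the prescribed size that contain $S_I$.

Finally, draw a uniform time $\theta\in\{0,\dots,T-1\}$ and uniform signs $\epsilon_S$, independently of each other and of the chain. Define
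\[
h_S=\epsilon_S\sqrt{H_S^\theta}.
\]
The vector $h$ takes finitely many values, its coordinates are orthonormal, and $\|h\|_2^2=N$.

The idea is as follows. If a family of words relies on the same few kernels, then every mixture of their martingales keeps changing its order of magnitude. A linear combination of the corresponding $h_S$ then has its second moment spread over many scales, so it correlates poorly with every indicator. The next two lemmata make this precise.

\begin{lemma}\label{lem:passage}
Let $0<\varepsilon\le1$, and let $(Z_t)_{t=0}^T$ be a nonnegative supermartingale with $Z_0\le1$ and $\E[\sqrt{Z_{t+1}}\mid\F_t]\le(1-\varepsilon)\sqrt{Z_t}$. Then $\sum_{t<T}\Pb(Z_t\ge z)\le1/(\varepsilon z)$ for all $z>0$.
\end{lemma}

\begin{proof}
Let $\Phi(x)=\min\{x,\sqrt{zx}\}$. Use the supermartingale property when $Z_t<z$, and the hypothesis on square roots when $Z_t\ge z$. In both cases,
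\[
\E[\Phi(Z_{t+1})\mid\F_t]\le\Phi(Z_t)-\varepsilon z\one\{Z_t\ge z\}.
\]
Take expectations, sum over $t$, and use $\Phi(Z_0)\le1$.
\end{proof}

For a nonempty set $K$ of kernels, let $n_K(S)$ be the number of positions $i$ with $(i,S_i)\in K$.

\begin{lemma}\label{lem:level}
For every integer $\nu\ge1$ and every $A\subseteq\X$,
\[
\sum_{S:\,\nu\le n_K(S)<2\nu}v_S(A)^2\le\frac{C\,\Pb(A)}{\nu}\Big(\frac{\ln^3(2|K|)}d+\frac{|K|}R\Big).
\]
\end{lemma}

\begin{proof}
All words in this proof satisfy $\nu\le n_K(S)<2\nu$, and we may assume that there is one. Fix numbers $b_S$ with $\sum_Sb_S^2=1$. By duality, it suffices to bound the square of $\E[\one_A\sum_Sb_Sh_S]$ by the right-hand side.

\textsc{Step 1: Good words.} For each $S$, choose a set $I_S$ of $\nu$ positions with $(i,S_i)\in K$. Put
\[
V_S^t=\sum_{(i,s)\in K,\ s\ne S_i}\frac{\one\{s\in U_i^t\}}{|U_i^t|}.
\]
Call $S$ \emph{good at time $t$} if both of the following hold:
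\begin{enumerate}\setlength\itemsep{0pt}
\item[(i)] the values $J$ in those of the first $t$ steps that have $I\in I_S$ sum to at most $\nu d/4$;
\item[(ii)] $V_S^{t'}\le\nu/32$ for all $t'\le t$.
\end{enumerate}
Let $g_S^t$ be the indicator of this event. It is adapted and nonincreasing in $t$.

Under $\Pb_S$, the sum in (i) at time $T$ has mean at most $\nu d/8$ and variance at most $\nu d/4$. By Chebyshev's inequality, (i) fails with probability at most $16/(\nu d)$.

When a set $U_i$ of size at least two is replaced by $U_i'$ under $\Pb_S$, a letter $s\ne S_i$ in it survives with probability $(|U_i'|-1)/(|U_i|-1)\le|U_i'|/|U_i|$. Hence $V_S^t$ is a nonnegative $\Pb_S$-supermartingale, with $V_S^0\le|K|/R$. By the maximal inequality, (ii) fails with probability at most $32|K|/(\nu R)$. Thus
\begin{equation}\label{eq:bad}
\E\Big(\sum_Sb_Sh_S(1-g_S^\theta)\Big)^2\le\sum_Sb_S^2\,\Pb_S(g_S^T=0)\le\eta:=\frac{16}{\nu d}+\frac{32|K|}{\nu R}.
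\end{equation}

\textsc{Step 2: One test for all good words.} Let $j_0=\lceil\log_2(16|K|)\rceil$ and $\delta=\nu/(2kj_0^3)$. Fix $t<T$ and condition on $\F_t$. Call position $i$ \emph{large} if $|U_i^t|\ge64$. Let $\mathcal E$ be the event that, in the next step, $I$ is large, $J\ge j_0$, and the new set $U_I^{t+1}$ contains a letter $s$ with $(I,s)\in K$. This event does not depend on $S$.

Suppose that $H_S^tg_S^t>0$. At a position that is not large, the values $J$ so far sum to more than $d-6\ge d/2$. By (i), at least $\nu/2$ positions of $I_S$ are therefore large. The letter $S_I$ always survives under $\Pb_S$, so
\begin{equation}\label{eq:power}
\Pb_S(\mathcal E\mid\F_t)\ge\delta .
\end{equation}
Under $\Pb$, given $I=i$ and $J\ge j_0$, a letter of $U_i^t$ survives with probability at most $2^{-j_0}+1/|U_i^t|$. Take a union bound over the pairs $(i,s)\in K$ with $i$ large and $s\in U_i^t$. Fewer than $2\nu$ of them have $s=S_i$. By (ii),
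\begin{equation}\label{eq:size}
\Pb(\mathcal E\mid\F_t)\le\frac1{kj_0^3}\Big(2^{-j_0}|K|+\frac{2\nu}{64}+V_S^t\Big)\le\frac1{kj_0^3}\Big(\frac1{16}+\frac\nu{16}\Big)\le\frac\delta4 .
\end{equation}

\textsc{Step 3: The mixture spends little time at any level.} Let $Z_t=\sum_Sb_S^2H_S^tg_S^t$. This is a nonnegative supermartingale with $Z_0\le1$. If $Z_t=0$, then $Z_{t+1}=0$. If $Z_t>0$, put
\[
Q=Z_t^{-1}\sum_Sb_S^2H_S^{t+1}g_S^t .
\]
Then $Z_{t+1}\le Z_tQ$ and $\E[Q\mid\F_t]=1$. By \eqref{eq:power}, $\E[Q\one_{\mathcal E}\mid\F_t]\ge\delta$. Also \eqref{eq:size} applies, because some word has $H_S^tg_S^t>0$. The triangle inequality in $L_2$, restricted to $\mathcal E$, gives
\[
\E[\sqrt Q\mid\F_t]=1-\tfrac12\E[(\sqrt Q-1)^2\mid\F_t]\le1-\tfrac12\big(\sqrt\delta-\sqrt{\delta/4}\big)^2=1-\delta/8 .
\]
Lemma~\ref{lem:passage} now shows that, for all $z>0$,
\[
\Pb(Z_\theta\ge z)\le\frac\alpha z,\qquad\text{where }\alpha=\frac8{T\delta}\le\frac{320j_0^3}{\nu d}.
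\]

\textsc{Step 4: Correlation with an indicator.} Let $X=\sum_Sb_Sh_Sg_S^\theta$. Given the chain and $\theta$, this is a Rademacher sum of variance $Z_\theta$, so its fourth moment is at most $3Z_\theta^2$. Hence, for $x>0$,
\[
\Pb(|X|>x)\le\E\min\Big\{1,\frac{3Z_\theta^2}{x^4}\Big\}=\int_0^{x^2/\sqrt3}\frac{6z}{x^4}\,\Pb(Z_\theta>z)\,dz\le\frac{4\alpha}{x^2}.
\]
It follows that
\[
\E[\one_A|X|]\le\int_0^\infty\min\{\Pb(A),4\alpha/x^2\}\,dx=4\sqrt{\alpha\Pb(A)} .
\]
Together with \eqref{eq:bad} and the Cauchy--Schwarz inequality, this gives
\[
\Big|\E\Big[\one_A\sum_Sb_Sh_S\Big]\Big|\le(4\sqrt\alpha+\sqrt\eta)\sqrt{\Pb(A)} .
\]
Since $j_0\le C\ln(2|K|)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:cell}
For every $A\subseteq\X$, we have $\|Y(A)\|_{p^*}\le C_p\Pb(A)\big(d^{-1}+k^{1/p^*}R^{-1/p}\big)$.
\end{lemma}

\begin{proof}
Let $1\le j\le kR$, and let $K$ consist of the $j$ kernels with the largest values $Y_m(A)$. Then
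\[
\sum_{m\in K}Y_m(A)=\sum_Sn_K(S)v_S(A)^2 .
\]
Split the words with $n_K(S)\ge1$ into the levels $\nu\le n_K(S)<2\nu$, for $\nu=1,2,4,\dots$. By Bessel's inequality, $\sum_Sv_S(A)^2\le\Pb(A)$. So the levels with $\nu\le j/R$ contribute at most $2j\Pb(A)/R$ in total.

The other nonempty levels satisfy $j/R<\nu\le\min\{j,k\}$. Their number is at most $1+\log_2j$, and also at most $1+\log_2(kR/j)$. By Lemma~\ref{lem:level}, each contributes at most $C\Pb(A)(\ln^3(2j)/d+j/R)$. Summing and dividing by $j$, we find that the $j$-th largest entry of $Y(A)$ is at most
\[
C\,\Pb(A)\Big(\frac{\ln^4(2j)}{jd}+\frac1R\ln\frac{2kR}j\Big).
\]
Because $1<p^*<\infty$, the sequence $\ln^4(2j)/j$ has finite $\ell_{p^*}$ norm, and
\[
\sum_{j\le kR}\Big(\ln\frac{2kR}j\Big)^{p^*}\le kR\int_0^1\Big(\ln\frac2x\Big)^{p^*}dx\le C_p\,kR .
\]
The claim follows, since $(kR)^{1/p^*}/R=k^{1/p^*}R^{-1/p}$.
\end{proof}

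\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:kernels}]
Apply Lemma~\ref{lem:witness} with $\mathcal G=\X$ and $a=\sqrt N$. Then $f\equiv\sqrt N$ has cost at most $4Nk^{-1/p^*}$. Summing Lemma~\ref{lem:cell} over the cells of a partition, we obtain
\begin{equation}\label{eq:final}
G_p(3N,kR)\ge\frac{k^{1/p^*}}{4C_p(d^{-1}+k^{1/p^*}R^{-1/p})}\ge\frac1{8C_p}\min\{dk^{1/p^*},\,R^{1/p}\}.
\end{equation}
Let $R$ be the power of two in $[M^{1/p^*}\ln M,\,2M^{1/p^*}\ln M)$, and let $k=\lfloor M/R\rfloor$. Then $kR\le M$. For $M$ large in terms of $p$,
\[
d\ge\frac{\ln M}{p^*}\ge12\qquad\text{and}\qquad k\ge\frac{M^{1/p}}{4\ln M}\ge1 .
\]
Both terms of the minimum in \eqref{eq:final} are then at least $M^{1/(pp^*)}(\ln M)^{1/p}/(4p^*)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:summing}}\label{app:summing}

\begin{proof}
For the upper bound, take $\X=\N_n$ and $\phi(x)=Le_x$, where $e_x$ is the $x$-th unit vector. Let $\sum_ju_j^2\le1$ and $\sum_j\|w_j\|_{2,q}^2\le1$. Splitting each $u_j$ into its positive and negative parts brings $f=\sum_ju_j\langle w_j,\phi\rangle$ to the form \eqref{eq:u}, with $W_q\le2$. If the ensemble of Proposition~\ref{prop:split} has cost $\mathcal C$, then
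\[
\sum_j\langle w_j,Lu_j\rangle=\sum_xf(x)=\E_\Pi\sum_A\langle w_A,L\one_A\rangle\le\sqrt{\mathcal C}\,\pi_{2,1}(L).
\]
The supremum of the left-hand side is $\pi_2(L)$.

For the lower bound, use the finite space of Section~\ref{app:kernels} and let $Lu=\E[u\phi]$. The functions $u_S=h_S/\sqrt N$ satisfy $\sum_Su_S^2=1$ and $\|Lu_S\|^2=k^{1/p^*}/N$. Hence $\pi_2(L)^2\ge k^{1/p^*}$.

By convexity, the supremum defining $\pi_{2,1}(L)$ may be restricted to disjointly supported functions with values in $\{0,\pm1\}$. Splitting them by sign and using Lemma~\ref{lem:cell}, we get
\[
\pi_{2,1}(L)^2\le2\sup_\Pi\sum_{A\in\Pi}\|Y(A)\|_{p^*}\le2C_p\big(d^{-1}+k^{1/p^*}R^{-1/p}\big).
\]
Now choose $k$ and $R$ as after \eqref{eq:final}. For bounded $M$, use $\pi_2\ge\pi_{2,1}$.
\end{proof}

\begin{small}
\begin{thebibliography}{99}
\bibitem{alon} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM Journal on Computing}, 35(4):787--803, 2006.

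\bibitem{bahr} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36:299--303, 1965.

\bibitem{buchbinder} N.~Buchbinder, J.~Naor, and R.~Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In \emph{STOC}, 2013.

\bibitem{gonen} M.~G\"onen and E.~Alpayd{\i}n. Localized multiple kernel learning. In \emph{ICML}, pages 352--359, 2008.

\bibitem{hu} R.~Hu and H.-S.~Ahn. OTSS: Output-targeted soft segmentation for contextual decision-weight learning. arXiv:2605.00193, 2026.

\bibitem{jameson} G.~J.~O.~Jameson. Relations between summing norms of mappings on $\ell_\infty^n$. \emph{Mathematische Zeitschrift}, 194:89--94, 1987.

\bibitem{kearns} M.~Kearns, Y.~Mansour, and A.~Y.~Ng. An information-theoretic analysis of hard and soft assignment methods for clustering. In \emph{UAI}, 1997.

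\bibitem{khot} S.~Khot and A.~Naor. Approximate kernel clustering. \emph{Mathematika}, 55:129--165, 2009.

\bibitem{kleinberg} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{Journal of the ACM}, 49(5):616--639, 2002.

\bibitem{kloft} M.~Kloft, U.~Brefeld, S.~Sonnenburg, and A.~Zien. $\ell_p$-norm multiple kernel learning. \emph{Journal of Machine Learning Research}, 12:953--997, 2011.

\bibitem{lanckriet} G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El~Ghaoui, and M.~I.~Jordan. Learning the kernel matrix with semidefinite programming. \emph{Journal of Machine Learning Research}, 5:27--72, 2004.

\bibitem{lei} Y.~Lei, A.~Binder, \"U.~Dogan, and M.~Kloft. Localized multiple kernel learning---a convex approach. arXiv:1506.04364, 2015.

\bibitem{leihard} Y.~Lei, A.~Binder, \"U.~Dogan, and M.~Kloft. Theory and algorithms for the localized setting of learning kernels. In \emph{NIPS Workshop on Feature Extraction: Modern Questions and Challenges}, pages 173--195, 2015.

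\bibitem{moeller} J.~Moeller, S.~Swaminathan, and S.~Venkatasubramanian. A unified view of localized kernel learning. arXiv:1603.01374, 2016.

\bibitem{mst} S.~J.~Montgomery-Smith and M.~Talagrand. The Rademacher cotype of operators from $\ell_\infty^N$. \emph{Proceedings of the American Mathematical Society}, 112:187--194, 1991.

\bibitem{pisier} G.~Pisier. Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations. \emph{Mathematische Annalen}, 276:105--136, 1986.

\bibitem{rastegar} R.~Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124, 2026.

\bibitem{rietz} R.~E.~Rietz. A proof of the Grothendieck inequality. \emph{Israel Journal of Mathematics}, 19:271--276, 1974.

\bibitem{tomczak} N.~Tomczak-Jaegermann. Computing 2-summing norm with few vectors. \emph{Arkiv f\"or Matematik}, 17:273--277, 1979.
\end{thebibliography}
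\end{small}

\end{document}
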